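\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{Comm}}
\newcommand{\clip}{\mathrm{clip}}
\def\algname{Subset-Join}

\title{The Price of Skew: Tight Communication Bounds for\\ Two-Processor Similarity Joins of Small Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed algorithms for all-pairs set similarity, such as LSF-Join, pass each set through a random filter and then ship the survivors. Hashing shortens the messages, and extra rounds reduce their number. We ask how far such savings can go when the messages and the number of rounds are unrestricted. Two processors hold $N$ sets each. Every set has $d$ elements, and every element lies in at most $\Delta \le N$ sets. With constant error per set, the processors must flag the pairs between them that share at least $t$ elements, and leave unflagged the sets that share at most $s$ elements with each set on the other side. Filtering by random $(s+1)$-subsets does this with $O(NR)$ bits, where $R = \binom{d}{s+1}/\binom{t}{s+1}$. We prove that no randomized protocol does better by more than an absolute constant factor, for any $0\le s<t\le d$, once $\log \Delta$ is at least a large constant times $d^2(R+\log d)$. For fixed cosine thresholds, the cost per set is therefore exponential in $d$ under heavy skew, although comparing one given pair takes $O(1)$ bits. For such thresholds we also show that the cost is $\Theta(N \log \Delta)$ as soon as $d$ exceeds a constant times $\log\log\Delta$. The main tool is a higher-order form of Shearer's inequality for messages about a large random sample.
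\end{abstract}

\section{Introduction}
A set similarity join takes a bipartite graph and reports the pairs of nodes on the right whose neighborhoods on the left overlap substantially. In applications the left degrees are often skewed, since a few dimensions are popular with a large share of the nodes. Rashtchian, Sharma and Woodruff~\cite{RSW} designed the distributed algorithm LSF-Join for this setting. It applies Locality Sensitive Filtering (LSF) to each node and spends $O(d \log N)$ bits on each surviving copy of a node of degree $d$. They go on to give two ways of economizing. Neighborhoods can be hashed down to $O(d)$ bits, at some loss of accuracy, when the similarity threshold is constant~\cite[Section 4.2]{RSW}. Additional rounds can discard nodes that are already settled, when the close pairs form a matching~\cite[Section 4.4]{RSW}.

It is natural to hope that hashing and interaction together bring the cost down to $O(d)$ bits per node, at least when there are few processors. For exact duplicates they do even better, and $O(1)$ bits per node are enough~\cite{BCKWY, HW}. A lower bound that rules out this hope has to meet three criteria:
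\begin{enumerate}
	\item {\bf Arbitrary Messages.} It should count bits, and allow a message to be any function of what the sender knows, such as a joint sketch of all of its nodes.
	\item {\bf Arbitrary Rounds.} It should allow unlimited interaction and local computation.
	\item {\bf Arbitrary Gap.} It should hold even if the algorithm may confuse close pairs with pairs of much lower similarity, and may err on a constant fraction of the nodes.
\end{enumerate}

In this work, we prove such a bound for the communication between two processors, or between two halves of a cluster. When the sets are small and the skew is heavy, it matches the cost of a simple filter up to an absolute constant. The filter has to be paid for in full, at a constant number of bits per surviving copy.

\subsubsection*{Problem Set-up}
The input is a bipartite graph $(U,V,E)$ with {\em dimensions} $U$ and {\em nodes} $V$. Each node $v$ has a neighborhood $\Gamma(v) \subseteq U$ of size $d$. Two processors, Alice and Bob, each hold $N$ nodes with their neighborhoods. We measure skew by an upper bound $\Delta$ on the degrees of the dimensions, where $2 \le \Delta \le N$. The number of dimensions is unrestricted.

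Fix integers $0 \le s < t \le d$. A {\em pair} always consists of a node $v$ of Alice and a node $v'$ of Bob. It is {\em close} if $|\Gamma(v) \cap \Gamma(v')| \ge t$ and {\em far} if $|\Gamma(v) \cap \Gamma(v')| \le s$. These conditions correspond to cosine similarity at least $t/d$ and at most $s/d$. After communicating, each processor {\em marks} some of its own nodes. On every input we require that
\begin{itemize}
	\item for each close pair, at least one of its two nodes is marked with probability at least $1/2$, and
	\item a node that belongs only to far pairs is marked with probability at most $1/10$.
\end{itemize}
Protocols may use shared randomness. We write $\cost$ for the least possible expected number of bits exchanged on a worst-case input.

Marking is easier than joining. If an algorithm outputs each close pair with probability at least $1/2$ and never outputs a far pair, then each processor can mark those of its own nodes that occur in its output. One execution of LSF-Join has this guarantee~\cite[Lemma 4]{RSW}. A lower bound on $\cost$ also applies to more processors: divide them into two groups holding $N$ nodes each, and count all bits that pass between the groups, including message headers.

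\subsubsection*{Our Contributions}
Our main result determines $\cost$ in terms of the ratio
$$R = \binom{d}{s+1}\Big/\binom{t}{s+1}.$$
Known techniques give $\cost = O(NR)$ (Theorem~\ref{thm:upper}). We prove that
$$\cost = \Omega\left(N \cdot \min\left\{R,\ \frac{\log \Delta}{d^2}\right\}\right)$$
whenever $\log \Delta$ is at least a large constant times $d^2\log(2d)$ (Theorem~\ref{thm:lower}). The constants do not depend on $d$, $t$ or $s$. Thus $\cost = \Theta(NR)$ once the skew is heavy enough. For a sharp threshold, $s = t-1$, this says that no protocol beats the enumeration of all $\binom{d}{t}$ subsets of each neighborhood.

We then fix cosine thresholds $0<\sigma<\tau<1$, with $s = \lfloor \sigma d\rfloor$ and $t = \lceil \tau d \rceil$, so that $R = 2^{\Theta(d)}$ as $d$ grows. Here $O(N\log \Delta)$ bits always suffice, and we show that they are necessary once $d$ exceeds a constant times $\log\log\Delta$ (Theorem~\ref{thm:fixed}). For every $d$, the cost per node is $\min\{R,\log\Delta\}$ up to a factor $O((\log\log\Delta)^2)$. In particular, take $\Delta=N$ and let $d$ be a large multiple of $\log\log N$. Then the $O(d\log N)$ bits that LSF-Join uses to ship a node can be improved by at most a factor $O(d)$, and $\mathrm{poly}(d)$ bits per node are out of reach.

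These bounds concern the total traffic across one cut. They do not address the polynomial replication that LSF-Join uses to balance the load on a very large number of processors. We have not optimized the constants.

\subsubsection*{Related Work}
Filters are known to be optimal, or nearly so, within frameworks that assume a hashing-based algorithm~\cite{AK, CP, OWZ}. The filter that we prove optimal is essentially the Chosen Path filter of Christiani and Pagh~\cite{CP}, with subsets sampled directly. For a sharp threshold it is the subset enumeration that underlies overlap joins~\cite{DTL}. In the parallel setting, Hu, Yi and Tao~\cite{HYT} give hashing-based joins in a constant number of rounds. Beame and Rashtchian~\cite{BR} prove lower bounds for one-round Hamming joins that route whole points, and they raise the question of counting bits. Conditional lower bounds on running time appear in~\cite{PST}.

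The case $t=d$ is set intersection. H{\aa}stad and Wigderson~\cite{HW} decide disjointness with $O(N)$ bits, Sa\u{g}lam and Tardos~\cite{ST} give the optimal tradeoff with the number of rounds, and Brody et al.~\cite{BCKWY} recover the whole intersection. The closest study of two-party joins is by Van Gucht, Williams, Woodruff and Zhang~\cite{GWWZ}, who treat several predicates, including an overlap threshold. For approximate matching, there are one-message lower bounds for distance sensitive filters~\cite{GPSS}, nearest neighbor sketches~\cite{IW} and robust set reconciliation~\cite{MM}. We know of no earlier lower bound for interactive protocols in which the cost per set is superpolynomial in the set size. An argument that fixes $N$ candidate pairs in advance cannot give one, since the overlap of one pair can be computed with $O(d)$ bits~\cite{BCKWY}.

Our proof borrows several ideas. We split the information in a transcript among independent inputs as in~\cite{BJKS}. The central inequality extends Shearer's lemma~\cite{CGFS}, and it follows the uncrossing proof of that lemma (see~\cite{BB}). Each uncrossing is a step of iterative proportional fitting~\cite{DS}. The form of the inequality is suggested by the theory of hypergraph limits~\cite{ES}, and our use of sampled coordinates resembles regularization by random sampling~\cite{Ishigami}. The proof itself uses no regularity lemma.

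\section{The \algname{} Algorithm and a Hard Input}
We first describe the algorithm, which combines known parts, and then the input on which it cannot be improved. We write $[n] = \{1,\ldots,n\}$ and use $\log$ for the base two logarithm. Information is measured in nats.

\subsection{Filtering by Subsets}
Two nodes that share $s+1$ dimensions are not far, and a close pair shares at least $\binom{t}{s+1}$ subsets of this size. Hence it is enough to look at a random sample of the subsets. The pseudo-code appears as Algorithm~\ref{alg:main}. Its third step uses the following result of Brody et al.~\cite{BCKWY}. With shared randomness, two parties holding sets of at most $M$ items can both learn the intersection with probability at least $0.99$, using $O(M)$ bits in expectation.

\begin{algorithm}[t]
	\caption{\ \algname{}}
	\begin{algorithmic}[1]
		\State Using the shared seed, select each $(s+1)$-subset of $U$ with probability $\min\{1, 3/\binom{t}{s+1}\}$
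		\State Let the {\em keys} of $v$ be the selected subsets of $\Gamma(v)$; stop if a processor has over $300NR$ keys
		\State Compute the intersection of Alice's and Bob's sets of keys
		\State Mark each node that has a key in the intersection
	\end{algorithmic} \label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $0\le s<t\le d$ and all $\Delta$, we have $\cost = O(NR)$.
\end{theorem}
\begin{proof}
A node has at most $3R$ keys in expectation, so the algorithm stops early with probability at most $0.02$. The subsets are selected independently, so a close pair shares a key with probability at least $1-e^{-3}$. Both of its nodes are therefore marked with probability at least $0.9$. A far pair never shares a key, so a node that belongs only to far pairs is marked only if the intersection protocol fails. The cost is that of intersecting two sets of size at most $300NR$.
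\end{proof}

\subsection{Constructing the Hard Input}\label{sec:hard}
The hard input is a partite version of the hot dimensions in the synthetic graph of~\cite[Section 5.1]{RSW}. Its parameters are an alphabet size $Q = 2^q$, a group size $n$, and a list $C_1,\ldots,C_L$ of $t$-subsets of $[d]$. Let $\mathcal X = [Q]^d$. We identify a string $x \in \mathcal X$ with the neighborhood $\{(1,x_1),\ldots,(d,x_d)\}$, so that the overlap of two nodes is the number of coordinates on which they agree.

There are $\nu = \lfloor N/n \rfloor$ groups, each with its own copy of the dimensions $[d]\times[Q]$. In group $g$, Alice holds the strings $X_g = (X_{g,1},\ldots,X_{g,n})$ and Bob holds $Y_g = (Y_{g,1},\ldots,Y_{g,n})$. Leftover nodes get private dimensions. No dimension has degree above $2n$.

Under the {\em null} distribution $\Pr_0$, all strings are independent and uniform. We also draw independent uniform indices $g\in[\nu]$, $i,i' \in [n]$ and $j \in [L]$, which the processors do not see. The {\em planted} distribution $\Pr_1$ is the null distribution conditioned on $X_{g,i}$ and $Y_{g,i'}$ agreeing on $C_j$. These two nodes then form a close pair.

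\section{Theoretical Limits}
For functions on $\mathcal X$, the mean $\E h$, the inner product $\langle f,h \rangle = \E[fh]$ and the norm $\|h\|_1$ refer to the uniform distribution. For $C\subseteq [d]$, the function $\E_C h$ is obtained by averaging $h$ over the coordinates outside $C$. A {\em density} is a function $f \ge 0$ with $\E f = 1$, and its divergence is $D(f) = \langle f, \ln f\rangle$. Pinsker's inequality states that $\|f-1\|_1 \le \sqrt{2D(f)}$.

Consider one processor's share of one group, that is, independent uniform strings $X = (X_1,\ldots,X_n)$. Let $\Pi$ be a discrete random variable that may depend on $X$. Given $\Pi$, let $f$ be the conditional density of $X_i$, averaged over $i \in [n]$. We define the {\em leak} of $\Pi$ about $X$ as
$$\frac1L \sum_{j=1}^L \E_\Pi \big\| \E_{C_j} f - 1\big\|_1,$$
where $\E_\Pi$ is the expectation over $\Pi$. We say that the construction {\em hides $m$ nats per node} if every $\Pi$ with $I(X;\Pi) \le mn$ has leak at most $1/100$. We first check that this property is all we need.

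\begin{lemma}\label{lem:reduction}
Suppose that $2n \le \Delta$, that $n \le 2^{-d-7}Q^{s+1}$, and that the construction hides $m$ nats per node. Then $\cost \ge mN/400$.
\end{lemma}
\begin{proof}
Suppose that a correct protocol has expected cost at most $mN/400 \le mn\nu/200$. Fix all of its random coins, and let $\Pi$ be the transcript. Each transcript corresponds to a rectangle of inputs, so under $\Pr_0$ the inputs of Alice and Bob are independent given $\Pi$. Let $f_g$ and $f'_g$ be the averaged conditional densities of their strings in group $g$.

Let $\mathcal A$ be the event that Alice marks the node $X_{g,i}$. It is determined by her input, $\Pi$, $g$ and $i$. The likelihood ratio of $\Pr_1$ to $\Pr_0$ is $Q^t$ times the indicator that $X_{g,i}$ and $Y_{g,i'}$ agree on $C_j$. Averaging it over $i'$ and Bob's input, given $\Pi$ and everything else, yields $Z = (\E_{C_j} f'_g)(X_{g,i})$. Thus $\Pr_1[\mathcal A] = \E_0[\mathbf 1_{\mathcal A} Z]$ and $\E_0[Z] = 1$, where $\E_0$ is the expectation under $\Pr_0$. It follows that
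\begin{align*}
\Pr\nolimits_1[\mathcal A] - \Pr\nolimits_0[\mathcal A] \ \le\ \E_0[(1-Z)_+]
&= \E_0 \big\langle \E_{C_j} f_g,\ (1-\E_{C_j} f'_g)_+ \big\rangle\\
&\le \E_0 \big\|\E_{C_j} f_g - 1\big\|_1 + \E_0\big\|\E_{C_j} f'_g - 1\big\|_1.
\end{align*}
The last step uses that $(1-\E_{C_j} f'_g)_+$ takes values in $[0,1]$. The two terms on the right are the leaks about $X_g$ and about $Y_g$, averaged over $g$.

The groups are independent, so $\sum_g I(X_g;\Pi) \le H(\Pi)$, which is at most the expected length of $\Pi$. Now average over the coins as well. By Markov's inequality, $I(X_g;\Pi) > mn$ with probability at most $1/200$ over the coins and $g$. A leak never exceeds $2$, so the average leak about $X_g$ is at most $0.02$. The same holds for $Y_g$.

Under $\Pr_0$, the node $X_{g,i}$ lies in a pair that is not far with probability at most $n\binom{d}{s+1}Q^{-(s+1)} < 0.01$. Hence $\Pr_0[\mathcal A] \le 0.11$ and $\Pr_1[\mathcal A] \le 0.15$. By symmetry, Bob marks $Y_{g,i'}$ with probability at most $0.15$ under $\Pr_1$. So the planted close pair has a marked node with probability at most $0.3$, a contradiction.
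\end{proof}

As an example, take $n=1$, $Q = 2^{d+7}$ and any list. Here $\E_\Pi D(f) = I(X;\Pi)$, so by Pinsker's inequality the construction hides $1/20000$ nats per node. Therefore, for all parameters,
\begin{equation}\label{eqn:linear}
\cost = \Omega(N).
\end{equation}

\paragraph{Why Skew Helps.}
If each coordinate lies in at most $K$ of the sets $C_j$, then Shearer's lemma gives $\sum_j D(\E_{C_j} f) \le K \cdot D(f)$. This hides about $L/K \le d/t$ nats per node. We want the same inequality when we only know that each set of $s+1$ coordinates lies in at most $K$ of the $C_j$, because then $L/K$ can be as large as $R$. Such an inequality is false for general densities, even those that are uniform on every $s$ coordinates. For instance, a Reed--Solomon code of dimension $s$ keeps a fraction $(t-s)/(d-s)$ of its divergence on every $t$ coordinates.

Our $f$ is special because it is an average of empirical distributions of large random samples. When $n \gg Q^s$, it must look uniform to every test from a fixed family whose members have descriptions not much longer than $Q^s$. We show next that the error term in the desired inequality is a test of this kind.

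\subsection{An Inequality with a Simple Error Term}
In this subsection and the next, we assume that any $K+1$ members of the list, taken at distinct positions, have at most $k$ coordinates in common, where $K \ge 1$. For a parameter $b \ge 1$, we set
$$\gamma = 10^{-6}, \qquad B = e^b, \qquad \eps = \gamma/K, \qquad \lambda = \lceil 3B^2\eps^{-6}\ln(2Q^d)\rceil, \qquad W = (2\lambda L)^K.$$
Let $\clip(u)$ be the point of the interval $[\eps, B/\eps]$ that is nearest to $u$.

Let $F$ be a density with values in $[1/2,B]$. We define functions $G_{a,j}$ and $H_{a,j}$ on $\mathcal X$, all with values in $[\eps,B/\eps]$. Start from $G_{a,0} = 1$ for $a \in [K]$ and $H_{0,j} = \E_{C_j}F$ for $j \in [L]$. For $j = 1,\ldots,L$ in turn, and for each $a \in [K]$, perform two steps.
\begin{enumerate}
\item Choose $\lambda$ {\em anchor} strings. Let $x^z$ be the string that agrees with $x$ on $C_j$ and with the $z$-th anchor elsewhere, and put $H_{a,j}(x) = \frac1\lambda\sum_{z=1}^\lambda G_{a,j-1}(x^z)$. The anchors are chosen so that, at every point,
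\begin{equation}\label{eqn:anchors}
e^{-\eps}\, \E_{C_j} G_{a,j-1} \ \le\ H_{a,j} \ \le\ e^{\eps}\, \E_{C_j} G_{a,j-1}.
\end{equation}
\item Put $\widetilde G_{a,j} = G_{a,j-1}\cdot H_{a-1,j}/H_{a,j}$ and $G_{a,j} = \clip(\widetilde G_{a,j})$.
\end{enumerate}
Suitable anchors exist. For uniformly random anchors, Hoeffding's inequality shows that the additive error at a given $x$ exceeds $\eps^2/2$ with probability at most $2\exp(-\lambda\eps^6/(2B^2)) < Q^{-d}$. An additive error of at most $\eps^2/2$ implies (\ref{eqn:anchors}), since $G_{a,j-1}\ge\eps$.

Informally, there are $K$ approximate densities stacked below $F$. At time $j$, each of them takes over the $C_j$-marginal of the one above it and hands its own marginal down. The marginal $H_{K,j}$ drops out at the bottom.

\begin{lemma}\label{lem:cascade}
We have $\E H_{K,j} \le e^{4\gamma}$ for all $j$, and
$$\sum_{j=1}^L D(\E_{C_j} F) \ \le\ K\ln(2B) + 2\gamma L + \sum_{j=1}^L \ln\langle F, H_{K,j}\rangle.$$
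\end{lemma}
\begin{proof}
The functions $H_{a-1,j}$ and $H_{a,j}$ depend only on the coordinates in $C_j$. By (\ref{eqn:anchors}),
$$\E\widetilde G_{a,j} = \E\left[\frac{\E_{C_j}G_{a,j-1}}{H_{a,j}}\cdot H_{a-1,j}\right] \le e^\eps\, \E H_{a-1,j}.$$
We also have $\E H_{0,j} = 1$, $\E H_{a,j} \le e^\eps\,\E G_{a,j-1}$ and $\E G_{a,j} \le \E\widetilde G_{a,j}+\eps$. By induction on $a$, we get $\E\widetilde G_{a,j} \le e^{(3a-1)\eps}$ and $\E G_{a,j} \le e^{3a\eps}$ for all $j$. These means are at most $e^{3\gamma} \le 2$, and $\E H_{K,j} \le e^{4\gamma}$.

For $u>0$ we have $\ln\clip(u) \ge \ln u - \eps u/B$. Therefore
$$\ln H_{a-1,j} - \ln H_{a,j} \ \le\ \ln G_{a,j} - \ln G_{a,j-1} + \eps\widetilde G_{a,j}/B.$$
Sum over $a \in [K]$ and $j \in [L]$. The left side telescopes in $a$ and the right side telescopes in $j$, so
$$\sum_j \ln H_{0,j} \ \le\ \sum_a \ln G_{a,L} + \frac{\eps}{B}\sum_{a,j} \widetilde G_{a,j} + \sum_j \ln H_{K,j}.$$
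Now take the inner product with $F$. On the left, $\langle F,\ln H_{0,j}\rangle = D(\E_{C_j}F)$. On the right, Jensen's inequality gives $\langle F,\ln h\rangle \le \ln\langle F,h\rangle$ for every positive $h$. Since $F\le B$, both $\langle F,G_{a,L}\rangle$ and $\langle F,\widetilde G_{a,j}\rangle$ are at most $2B$. The first sum thus contributes at most $K\ln(2B)$, and the second at most $2\eps KL = 2\gamma L$.
\end{proof}

A table of $H_{K,j}$ has $Q^t$ entries. The next lemma shows that about $WQ^k$ numbers describe it.

\begin{lemma}\label{lem:net}
There is a family $\mathcal H$ of functions from $\mathcal X$ to $[\eps,B/\eps]$, not depending on $F$ or the anchors, with $\ln(2|\mathcal H|) \le 2W^2Q^k$ and the following property. For every $F$ and $j$, some $h \in \mathcal H$ satisfies $e^{-\gamma}h \le H_{K,j} \le e^\gamma h$.
\end{lemma}
\begin{proof}
Define a function $\Psi_j$ of $2\lambda(j-1)$ positive arguments $u_{z,i}$ and $v_{z,i}$, where $z \in [\lambda]$ and $i<j$, as follows. For each $z$, start with the value $1$, and for $i = 1,\ldots,j-1$ multiply by $u_{z,i}/v_{z,i}$ and clip. Then average the $\lambda$ results. This function does not depend on $F$ or the anchors. If the logarithm of each argument changes by at most $\theta$, then $\ln\Psi_j$ changes by at most $2L\theta$. For $a \ge 1$, our construction says that
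\begin{equation}\label{eqn:formula}
H_{a,j}(x) = \Psi_j\Big( \big(H_{a-1,i}(x^z),\ H_{a,i}(x^z)\big)_{z\in[\lambda],\ i<j}\Big).
\end{equation}

For $S \subseteq C_j$, let $\mathcal F_0(j,S)$ consist of all functions from $\mathcal X$ to $[\eps,B/\eps]$ that depend only on the coordinates in $S$. For $\ell \ge 1$, let $\mathcal F_\ell(j,S)$ consist of the functions obtained from $\Psi_j$ by substituting a member of $\mathcal F_{\ell-1}(i, S\cap C_i)$ for each $u_{z,i}$ and for each $v_{z,i}$.

We claim that if $\ell \le a$, then fixing the coordinates outside $S$ to any values turns $H_{a,j}$ into a member of $\mathcal F_\ell(j,S)$. This is clear for $\ell=0$. For $\ell \ge 1$, use (\ref{eqn:formula}). Each argument is a function $H_{a',i}$ with $a' \ge \ell-1$, and this function depends only on the coordinates in $C_i$. Of those, the ones outside $C_j$ are fixed by an anchor, and the ones in $C_j \setminus S$ are fixed by assumption. Only $S \cap C_i$ remains free, and the claim follows by induction on $\ell$.

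In particular, $H_{K,j} \in \mathcal F_K(j,C_j)$. All members of this class are given by one formula of depth $K$ with at most $W$ leaves, and they differ only in the functions at the leaves. Each leaf is a function of the coordinates in a prescribed set $C_{j_0}\cap\cdots\cap C_{j_K}$ with $j = j_0 > \cdots > j_K$. By our assumption on the list, it is a table with at most $Q^k$ entries.

Round the logarithm of each entry down to a grid that starts at $\ln \eps$ and has spacing $\gamma(2L)^{-K}$. This changes the logarithm of the output by at most $\gamma$. The grid has at most $1+(2L)^K\ln(B/\eps^2)/\gamma \le W$ points. Let $\mathcal H$ consist of all rounded formulas for all $j \in [L]$. Then $|\mathcal H| \le L\cdot W^{WQ^k}$, and so $\ln(2|\mathcal H|) \le W + W^2Q^k$.
\end{proof}

\subsection{Messages About a Large Sample}
We now combine the two lemmas with the fact that a large sample looks uniform to all of $\mathcal H$.

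\begin{lemma}\label{lem:hiding}
There is an absolute constant $c_0$ for which the following holds. Suppose that any $K+1$ members of the list have at most $k$ coordinates in common, and that
\begin{equation}\label{eqn:key}
\frac1\gamma \le b \le \frac{\gamma L}{2K} \qquad\mbox{and}\qquad \log\frac{n}{Q^k} \ \ge\ c_0K\big(b+\log(Ldq)\big).
\end{equation}
Then the construction hides $\gamma b$ nats per node.
\end{lemma}
\begin{proof}
The first condition implies $K \le L$, so $\log W = O(K(b+\log(Ldq)))$. We choose $c_0$ so that the second condition gives $n \ge W^6Q^k$. Let $I(X;\Pi) \le \gamma bn$. For each value of $\Pi$, with its density $f$, define
$$\beta = \E\big[f\cdot\mathbf 1_{f>B}\big] \qquad\mbox{and}\qquad \delta = \max_{h\in\mathcal H}\big|\langle f,h\rangle - \E h\big|.$$

We first show that both are small on average. The strings are independent and $D$ is convex, so $\E_\Pi D(f) \le \frac1n\sum_i I(X_i;\Pi) \le \gamma b$. Since $u\ln u \ge -1$, we have $b\beta \le D(f)+1$. Hence $\E_\Pi\beta \le 2\gamma$. Next, $\langle f,h\rangle$ is the conditional expectation of $\frac1n\sum_i h(X_i)$ given $\Pi$. By Jensen's inequality and the maximal inequality for finitely many averages of bounded independent variables,
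$$\E_\Pi\delta \ \le\ \E_X\max_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n h(X_i)-\E h\Big| \ \le\ \frac B\eps\sqrt{\frac{\ln(2|\mathcal H|)}{2n}} \ \le\ W^2\sqrt{\frac{Q^k}{n}} \ \le\ \frac 1W \ \le\ \gamma.$$

Now fix the value of $\Pi$, and put $F = (1+\beta+f\cdot\mathbf 1_{f\le B})/2$. This is a density with values in $[1/2,B]$, and $\langle F,h\rangle \le (1+\beta/2)\,\E h+\delta/2$ for all $h \in \mathcal H$. Given $j$, take $h$ from Lemma~\ref{lem:net}. Then $\E h \le e^\gamma\,\E H_{K,j} \le e^{5\gamma}$, and so
$$\ln\langle F,H_{K,j}\rangle \ \le\ \gamma+\ln\langle F,h\rangle \ \le\ 6\gamma+(\beta+\delta)/2.$$
We also have $K\ln(2B) \le 2Kb \le \gamma L$. Lemma~\ref{lem:cascade} now gives
$$\frac1L\sum_{j=1}^L \E_\Pi D(\E_{C_j}F) \ \le\ 9\gamma+\E_\Pi\Big[\frac{\beta+\delta}{2}\Big] \ \le\ 11\gamma.$$
Finally, $f-1 = 2(F-1)+f\cdot\mathbf 1_{f>B}-\beta$, so $\|\E_{C_j}f-1\|_1 \le 2\|\E_{C_j}F-1\|_1+2\beta$. By the inequalities of Pinsker and Jensen, the leak is at most $2\sqrt{22\gamma}+4\gamma < 1/100$.
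\end{proof}

\subsection{Setting the Parameters}
It remains to find a long list with small intersections. A random one will do.

\begin{lemma}\label{lem:list}
Let $0\le k<t$ and $R_k = \binom d{k+1}/\binom t{k+1}$. If $L \le KR_k2^{-d/K}/e$, then there is a list of $L$ subsets of $[d]$ of size $t$, any $K+1$ of which have at most $k$ coordinates in common.
\end{lemma}
\begin{proof}
Choose the sets independently and uniformly. Each contains a given set of $k+1$ coordinates with probability $1/R_k$. By a union bound, the list fails with probability at most
$$2^d\binom L{K+1}R_k^{-(K+1)} \ \le\ 2^d\left(\frac{eL}{(K+1)R_k}\right)^{K+1} \ <\ 1. \qedhere$$
\end{proof}

Putting the lemmas together gives our main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,c_2>0$ such that, for all $0\le s<t\le d$ and all $\Delta \le N$ with $\log\Delta \ge c_1d^2\log(2d)$,
$$\cost \ \ge\ c_2N\cdot\min\left\{R,\ \frac{\log\Delta}{d^2}\right\}.$$
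In particular, if also $\log \Delta \ge d^2R$, then $\cost = \Theta(NR)$.
\end{theorem}
\begin{proof}
Let $\rho = \min\{R,(\log\Delta)/d^2\}$, and set $b = c\rho$ with $c = \min\{\gamma/24,\,1/(8c_0)\}$. If $b<1/\gamma$, then $\rho$ is bounded by an absolute constant and (\ref{eqn:linear}) suffices. Otherwise, set
$$k = s, \qquad K = d, \qquad L = \lfloor d\rho/6\rfloor, \qquad q = \lfloor(\log\Delta)/d\rfloor, \qquad n = 2^{q(s+1)-d-7}.$$
Since $L \le dR/(2e)$, Lemma~\ref{lem:list} provides the list. Since $L \ge d\rho/12$, the first condition in (\ref{eqn:key}) holds.

For the second condition, observe that $q \ge d\rho/2$ and $q \ge (c_1/2)\,d\log(2d)$. In particular, $L$ and $d$ are at most $q$. The first of these bounds gives $c_0Kb \le q/4$. For large enough $c_1$, the second gives $c_0K\log(Ldq) \le 3c_0d\log q \le q/4$, and also $\log(n/Q^k) = q-d-7 \ge q/2$.

By Lemma~\ref{lem:hiding}, the construction hides $\gamma c\rho$ nats per node. As $2n \le 2^{qd} \le \Delta$, Lemma~\ref{lem:reduction} gives $\cost \ge \gamma c\rho N/400$. The matching upper bound is Theorem~\ref{thm:upper}.
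\end{proof}

\section{Extension to Larger Sets}
Theorem~\ref{thm:lower} reaches $NR$ only when $\Delta$ is exponential in $R$. In this section we show that, for fixed cosine thresholds, some such restriction is necessary, and we determine the cost for larger sets. Fix $0<\sigma<\tau<1$, and let $s = \lfloor\sigma d\rfloor$ and $t = \lceil\tau d\rceil$. Constants may now depend on $\sigma$ and $\tau$.

\subsection{Hashing When the Skew is Moderate}
A MinHash function~\cite{Broder} maps a node to its first neighbor in a random order of $U$. It collides on a close pair with probability at least $J_1 = \tau/(2-\tau)$, and on a far pair with probability at most $J_0 = \sigma/(2-\sigma) < J_1$. We use it both to form buckets and, as in~\cite{LK}, to form short signatures.

\begin{lemma}\label{lem:minhash}
For every $d$, there is a one-message protocol that uses $O(N\log\Delta)$ bits.
\end{lemma}
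\begin{proof}
Let $A = \lceil 3/J_1\rceil$. Give each node a signature of $T$ bits, each obtained by applying a fresh MinHash and then a fresh random map from $U$ to $\{0,1\}$. A bit agrees with probability at least $(1+J_1)/2$ on a close pair and at most $(1+J_0)/2$ on a far pair. Say that two signatures {\em match} if their fraction of agreements exceeds the midpoint of these values. By Hoeffding's inequality, some $T = O(\log\Delta)$ makes this test err on a given close or far pair with probability at most $1/(100A(\Delta+1))$.

Independently, choose MinHash functions $h_1,\ldots,h_A$ and a random map $\phi: U\to[N]$. Table $a$ places the node $v$ in bucket $\phi(h_a(v))$. For each table, Alice sends the bucket sizes in unary, followed by her signatures in bucket order. This takes $O(ANT)$ bits. Bob marks a node if its signature matches a signature in one of its $A$ buckets.

A close pair shares a bucket with probability at least $1-e^{-3}$, so Bob marks his node with probability at least $0.9$. In each table, a node of Bob meets at most $\Delta$ nodes with the same MinHash value, and at most one other node in expectation. If all of its pairs are far, it is marked with probability at most $1/100$.
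\end{proof}

\subsection{A Matching Lower Bound}
The factor $d^2$ in Theorem~\ref{thm:lower} comes from taking $K=d$ and from the small ratio between $n$ and $Q^s$. With fixed thresholds, we can remove both losses by taking $k \approx s/2$.

\begin{theorem}\label{thm:fixed}
Fix $0<\sigma<\tau<1$, and let $s = \lfloor\sigma d\rfloor$, $t = \lceil\tau d\rceil$ and $4\le\Delta\le N$. There is a constant $c_3 = c_3(\sigma,\tau)$ such that
$$\cost = \Theta(N\log\Delta) \qquad\mbox{whenever}\qquad d \ge c_3\log\log\Delta.$$
For every $d$, the value of $\cost$ is within a factor $O((\log\log\Delta)^2)$ of $N\cdot\min\{R,\log\Delta\}$.
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} and Lemma~\ref{lem:minhash}. For the lower bounds, (\ref{eqn:linear}) lets us assume that $\Delta$ is large in terms of $\sigma$ and $\tau$. Let $\kappa = \frac\sigma2\log\frac4{3+\tau}$. We first treat the parameters
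$$d' = \Big\lceil\frac4\kappa\log\log\Delta\Big\rceil, \qquad t' = \Big\lceil\frac{1+\tau}2\, d'\Big\rceil, \qquad s' = \lfloor\sigma d'\rfloor.$$
Take $k = \lfloor s'/2\rfloor$, $K = \lceil2/\kappa\rceil$ and $L = \lceil\log\Delta\rceil$. We have $t'/d' \le (3+\tau)/4$ and $k+1 \ge \sigma d'/2$, so $R_k \ge (d'/t')^{k+1} \ge 2^{\kappa d'}$. Hence $R_k2^{-d'/K} \ge \log^2\Delta$, and Lemma~\ref{lem:list} provides the list.

Put $q = \lfloor(\log\Delta)/(s'+1)\rfloor$ and $n = 2^{q(s'+1)-d'-7}$. Then $2n \le \Delta$ and
$$\log(n/Q^k) \ \ge\ q(s'+1)/2-d'-7 \ \ge\ (\log\Delta)/3.$$
Since $K$ is constant and $\log(Ld'q) = O(\log\log\Delta)$, the conditions (\ref{eqn:key}) hold when $b$ is a small constant times $\log\Delta$. Lemmas~\ref{lem:reduction} and~\ref{lem:hiding} give the lower bound $\Omega(N\log\Delta)$ for $(d',t',s')$.

Now let $d \ge 2d'/(1-\tau)$. Replace each dimension by $w = \lfloor d/d'\rfloor$ copies, and give each node $d-wd'$ private dimensions. The left degrees stay at most $\Delta$. A far pair now has overlap at most $ws' \le \sigma d$. A close pair has overlap at least
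$$wt' \ \ge\ \frac{1+\tau}2(d-d') \ \ge\ \Big(\frac{1+\tau}2\Big)^2d \ \ge\ \tau d.$$
So a protocol for $(d,t,s)$ solves the problem for $(d',t',s')$, which proves the first statement. For $d<c_3\log\log\Delta$ and large $\Delta$, the hypothesis of Theorem~\ref{thm:lower} holds, and that theorem gives the second statement.
\end{proof}

\section{Conclusion}
We determined the two-processor communication cost of marking similar pairs when the sets are small and the dimensions are heavily skewed. Filtering by random subsets is optimal there up to an absolute constant, against all encodings and any number of rounds. For fixed cosine thresholds, the cost per node grows exponentially with the set size until it levels off at $\Theta(\log\Delta)$. This limits what hashing and extra rounds can save in LSF-Join or in any other join algorithm. Two questions remain. One is whether the factor $(\log\log\Delta)^2$ in Theorem~\ref{thm:fixed} can be removed in the transition between the two regimes. The other is how the cost behaves for larger sets when $\sigma$ tends to zero with $\Delta$.

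\begin{thebibliography}{99}
\bibitem{AK} T.~D. Ahle and J.~B.~T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. In {\em FOCS}, 2020.
\bibitem{BB} P.~Balister and B.~Bollob\'as. Projections, entropy and sumsets. {\em Combinatorica}, 32, 2012.
\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. {\em J. Comput. Syst. Sci.}, 68, 2004.
\bibitem{BR} P.~Beame and C.~Rashtchian. Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube. In {\em SODA}, 2017. arXiv:1611.04999.
\bibitem{Broder} A.~Z. Broder. On the resemblance and containment of documents. In {\em Compression and Complexity of Sequences}, 1997.
\bibitem{BCKWY} J.~Brody, A.~Chakrabarti, R.~Kondapally, D.~P. Woodruff, and G.~Yaroslavtsev. Beyond set disjointness: The communication complexity of finding the intersection. In {\em PODC}, 2014.
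\bibitem{CP} T.~Christiani and R.~Pagh. Set similarity search beyond MinHash. In {\em STOC}, 2017.
\bibitem{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. {\em J. Combin. Theory Ser. A}, 43, 1986.
\bibitem{DS} W.~E. Deming and F.~F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. {\em Ann. Math. Statist.}, 11, 1940.
\bibitem{DTL} D.~Deng, Y.~Tao, and G.~Li. Overlap set similarity joins with theoretical guarantees. In {\em SIGMOD}, 2018.
\bibitem{ES} G.~Elek and B.~Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. {\em Adv. Math.}, 231, 2012.
\bibitem{GPSS} M.~Goswami, R.~Pagh, F.~Silvestri, and J.~Sivertsen. Distance sensitive Bloom filters without false negatives. In {\em SODA}, 2017. arXiv:1607.05451.
\bibitem{HW} J.~H{\aa}stad and A.~Wigderson. The randomized communication complexity of set disjointness. {\em Theory of Computing}, 3, 2007.
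\bibitem{HYT} X.~Hu, K.~Yi, and Y.~Tao. Output-optimal massively parallel algorithms for similarity joins. {\em ACM Trans. Database Syst.}, 44, 2019.
\bibitem{IW} P.~Indyk and T.~Wagner. Approximate nearest neighbors in limited space. In {\em COLT}, 2018. arXiv:1807.00112.
\bibitem{Ishigami} Y.~Ishigami. A simple regularization of hypergraphs. Preprint, 2006.
\bibitem{LK} P.~Li and A.~C. K\"onig. $b$-bit minwise hashing. In {\em WWW}, 2010.
\bibitem{MM} M.~Mitzenmacher and T.~Morgan. Robust set reconciliation via locality sensitive hashing. In {\em PODS}, 2019. arXiv:1807.09694.
\bibitem{OWZ} R.~O'Donnell, Y.~Wu, and Y.~Zhou. Optimal lower bounds for locality sensitive hashing (except when $q$ is tiny). {\em ACM Trans. Comput. Theory}, 6, 2014. arXiv:0912.0250.
\bibitem{PST} R.~Pagh, N.~Stausholm, and M.~Thorup. Hardness of bichromatic closest pair with Jaccard similarity. In {\em ESA}, 2019. arXiv:1907.02251.
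\bibitem{RSW} C.~Rashtchian, A.~Sharma, and D.~P. Woodruff. LSF-Join: Locality sensitive filtering for distributed all-pairs set similarity under skew. In {\em WWW}, 2020. arXiv:2003.02972.
\bibitem{ST} M.~Sa\u{g}lam and G.~Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. In {\em FOCS}, 2013. arXiv:1304.1217.
\bibitem{GWWZ} D.~Van Gucht, R.~Williams, D.~P. Woodruff, and Q.~Zhang. The communication complexity of distributed set-joins with applications to matrix multiplication. In {\em PODS}, 2015.
\end{thebibliography}

\end{document}
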